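\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\mathcal X}
\newcommand{\Reg}{\mathcal R}
\newcommand{\Info}{\mathcal I}
\newcommand{\width}{\omega_{\psi_1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}

\title{Minimax Regret in Online Inverse Linear Optimization with Random Errors:\\
Majorizing Measures and a Sharp Noise Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

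\begin{abstract}
We study \emph{online inverse linear optimization} when the user takes a suboptimal action with probability at most $p$ in each round. For a utility domain $\K$ in the unit ball of $\R^d$, the small-loss bound of Sakaue (2026) gives regret $O(\width(\K)+pT)$, where $\width$ is the maximal subexponential mean width. We determine when the term $pT$ can be removed and what replaces it. For action sets of affine dimension $k$, the regret can be bounded independently of $T$ whenever $p<1/(k+1)$. At and above this threshold, the bound $O(\sqrt d+pT)$ on the ball is optimal, even if optimal actions are unique. For fixed $k$ and fixed $p$ below the threshold, the minimax regret on \emph{every} compact convex domain has the order of Talagrand's functional $\gamma_1(\K)$, up to an additive diameter term. For pairwise choices, it is $\Theta(\sqrt d+d/h)$ on the Euclidean ball and $\Theta(\log d+\sqrt d/h)$ on the probability simplex, uniformly over $0<p<1/2$, where $h=(1-2p)\log\frac1{2p}$. The same rates hold for action sets of any dimension when $p\le(d+1)^{-2}$. Thus a constant error rate increases the regret quadratically on the ball and exponentially on the simplex. Our upper bounds are information-theoretic.
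\end{abstract}

\section{Introduction}
Online inverse linear optimization (OILO) models a recommender that learns a user's preferences from the user's choices \citep{barmann,gollapudi}. The user has an unknown utility vector $u$ in a known compact convex set $\K\subset\R^d$ with at least two points. In round $t$, the learner sees an action set $\X_t\subset\R^d$ of diameter at most one, recommends $\widehat a_t\in\X_t$, and then sees the action $y_t\in\X_t$ that the user takes. The \emph{gap} of an action and the \emph{regret} are
\begin{equation}
\Gamma_t(a):=\max_{b\in\X_t}\ip{u,b-a}
\qquad\text{and}\qquad
R_T:=\sum_{t=1}^T\Gamma_t(\widehat a_t).
\end{equation}

From a small-loss bound for online convex optimization, \citet[Section~5.2]{sakaue} derives a deterministic learner that satisfies, on every sequence,
\begin{equation}\label{eq:base}
R_T\le C_0\Bigl(\width(\K)+\sum_{t=1}^T\Gamma_t(y_t)\Bigr),
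\end{equation}
where $C_0$ is a universal constant. The width $\width(\K)$ has order $\sqrt d$ on the Euclidean ball and $\log d$ on the simplex. The same algorithm solves contextual search on the ball when each comparison is flipped with probability $p<1/2$. Its expected total error there is $O(\sqrt d/(1-2p)^2)$, so a constant flip rate costs only a constant factor. In OILO, by contrast, a constant error rate can make the sum in \eqref{eq:base} grow linearly with $T$.

We ask whether the noise tolerance of the second guarantee can be transferred to the first. We assume that
\begin{equation}\label{eq:noise}
\Pr\bigl(\Gamma_t(y_t)>0\bigm|\X_1,\widehat a_1,y_1,\dots,\X_t,\widehat a_t\bigr)\le p
\end{equation}
in every round, and that every action set has affine dimension at most $k$, where $1\le k\le d$. The case $k=1$ includes pairwise choices, and $k=d$ is no restriction. We write $\Reg_T$ for the minimax expected regret in this model and set $\Reg_\infty:=\sup_T\Reg_T$.

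\subsection{Contributions}
We show that horizon-independent regret is possible for $p<1/(k+1)$, but that its size is no longer given by the width. It is governed by the \emph{majorizing-measure functional}
\begin{equation}\label{eq:gamma}
\gamma_1(\K):=\inf_\mu\sup_{u\in\K}\int_0^\infty\log\frac1{\mu(B(u,\varepsilon))}\,d\varepsilon,
\end{equation}
where $\mu$ ranges over probability measures on $\R^d$ and $B(u,\varepsilon)$ is a closed Euclidean ball. The dependence on the noise is expressed through
\[
h(x):=(1-x)\log(1/x)\qquad\text{and}\qquad\kappa:=1-(k+1)p.
\]
The function $h$ has order $\log(1/x)$ near zero and $(1-x)^2$ near one.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that, for every $\K$ and $0<p<1/(k+1)$,
\begin{equation}\label{eq:main}
\frac{c\,\gamma_1(\K)-\diam\K}{h(2p)}\le\Reg_\infty\le
\min\biggl\{\frac{32\,\gamma_1(\K)}{\kappa^2},\;
C\Bigl(\width(\K)+\frac{\gamma_1(\K)}{h((k+1)p)}\Bigr)\biggr\}.
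\end{equation}
The diameter can be omitted if $\K=-\K$ or $\K$ is the probability simplex. The upper bound holds for a learner that does not know $T$. The lower bound holds for two-element action sets fixed before play, with independent errors and no ties.
\end{theorem}

The diameter cannot be omitted in general, since a segment of a ray from the origin has zero regret. Our second result shows that the condition on $p$ is sharp.

\begin{theorem}\label{thm:threshold}
Let $1/(k+1)\le p\le1/2$. If $k<\dim\operatorname{span}\K$ or $0\in\operatorname{int}\K$, then $\Reg_T$ grows linearly with $T$, even when every action set has a unique optimal action. On the Euclidean unit ball, $\Reg_T\asymp\sqrt d+pT$ for all $T\ge d$.
\end{theorem}

For unrestricted action sets on the ball, the regret therefore changes from bounded to linear at $p=1/(d+1)$. From that point on, \eqref{eq:base} cannot be improved by more than a constant factor.

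\paragraph{Method.}
Our lower bound offers $N$ alternatives to a default action, one after another, and only one of them is better than the default. Errors make many bad alternatives look good for a while, so the learner must wait about $(\log N)/h(2p)$ rounds before accepting any of them. We embed this test in every sufficiently large local packing of the domain and add up its cost across scales (Section~\ref{sec:lower}). For the upper bound, we charge the regret in each round to the information gained about $u$ at all scales. The main step is a centerpoint-type lemma for trimmed gaps, which is where $k+1$ enters. For small $p$, this lemma yields a filter that decides which rounds to pass to the learner in \eqref{eq:base} (Section~\ref{sec:upper}).

\paragraph{Applications.}
On the simplex and on $\ell_q$ balls with $q\ge2$, we obtain the minimax rate jointly in $d$ and $p$, both for $k=1$ and for $p\le(k+1)^{-2}$ (Section~\ref{sec:applications} and Table~\ref{tab:rates}). On the Euclidean ball, the error-free rate $\sqrt d$ survives only if $p\le\exp(-\Omega(\sqrt d))$. For pairwise choices with $p\ge1/4$, the rate is $d/(1-2p)^2$. This is $\sqrt d$ times the rate for contextual search, where the learner also receives one noisy bit per round but chooses the threshold of the comparison.

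\paragraph{Limitations.}
Our learners know $k$ and $p$, randomize after seeing the action set, and come from a minimax argument. We make no claim about their running time. The hard instances for Theorem~\ref{thm:main} can have length exponential in $d$. For $k\ge2$ and $(k+1)^{-2}<p<(k+1)^{-1}$, the two coefficients of $\gamma_1(\K)$ in \eqref{eq:main} differ by a factor $O(\kappa^{-2}\log(k+1))$. We do not close this gap, although Proposition~\ref{prop:threshold} shows that the exponent of $\kappa$ is correct.

\begin{table}[tb]
\centering\small
\caption{Expected regret in OILO with error probability $p$ and action sets of dimension at most $k$. Entries without $T$ concern the supremum over all horizons.}\label{tab:rates}
\begin{tabular}{llll}
\toprule
Source & Error probability & Euclidean ball & Simplex\\
\midrule
\citet{sakaue} & any $p$ & $O(\sqrt d+pT)$ & $O(\log d+pT)$\\
\addlinespace
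This work & $k=1$, $p<\frac12$; or $p\le\frac1{(k+1)^2}$ & $\Theta\bigl(\sqrt d+\frac d{h(2p)}\bigr)$ & $\Theta\bigl(\log d+\frac{\sqrt d}{h(2p)}\bigr)$\\
\addlinespace
This work & $p<\frac1{k+1}$ & $O(d/\kappa^2)$ & $O(\sqrt d/\kappa^2)$\\
\addlinespace
This work & $\frac1{k+1}\le p\le\frac12$ & $\Theta(\sqrt d+pT)$, $T\ge d$ & linear in $T$ if $k<d$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
For error-free feedback on the ball, \citet{cai} give an efficient learner with regret $O(d)$, and \citet{sakaueMMW} attains $O(\sqrt d)$, matching the lower bound of \citet{sakaueONS}. \citet{gupta} attain this rate in polynomial time, and \citet{zhou} does so with quadratic work per round. Guarantees for suboptimal feedback grow linearly with the total suboptimality or the number of corrupted rounds when regret is measured against optimal actions \citep{sakaueONS,oki,cai,gupta,sakaue}. We are not aware of an earlier horizon-independent bound under \eqref{eq:noise}, or of a lower bound above $\sqrt d$ on the ball for $p<1/2$.

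With two actions, OILO is online classification by halfspaces in which a mistake costs its margin. \citet{guruganesh} bound this loss for noiseless labels. Condition~\eqref{eq:noise} then becomes Massart noise, for which \citet{diakonikolas} efficiently obtain $pT+o(T)$ mistakes under a margin assumption. \citet{wu} bound the mistakes for finite classes with noisy labels through Hellinger separation, and \citet{appel} study hypotheses that allow a convex set of feedback distributions. In our setting there is no margin, and arbitrarily close utility vectors can have different optimal actions.

Our proofs use several established ideas. The test in Section~\ref{sec:test} is a form of the tradeoff between delay and false alarms in change detection \citep{lorden}. Section~\ref{sec:measure} adapts the greedy construction of majorizing measures of \citet{talagrand92}. Charging Bayesian regret to information is due to \citet{russo}, with compressed parameters in \citet{dong} and minimax conversions in \citet{bubeck} and \citet{lattimore}. \citet{asadi} sum mutual information over scales. Multiscale covers are used in contextual search by \citet{liu}, and tolerant optimality tests at dyadic scales appear in a withdrawn preprint of Dewasurendra on error-free feedback, as described by \citet{gupta}. Lemma~\ref{lem:center} is a relative of the centerpoint theorem \citep{rado}.

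\section{Preliminaries}
\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\B_q^d$ for the unit $\ell_q$ ball, $\triangle_d$ for the probability simplex, and $[x]_+:=\max\{x,0\}$. Logarithms are natural, and $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants. We set $m:=k+1$. Mutual information is denoted by $I(\cdot\,;\cdot)$ and the relative entropy of Bernoulli laws by $\kl$. We use the standard bounds
\begin{equation}\label{eq:kl}
\frac{(a-b)^2}{2\max\{a,b\}}\le\kl(a\|b)\le\frac{(a-b)^2}{b(1-b)}
\qquad\text{and}\qquad
\kl(\E_PZ\,\|\,\E_QZ)\le\KL(P\|Q),
\end{equation}
the last of which holds for every $[0,1]$-valued variable $Z$ \citep[see, e.g.,][]{garivier}.

\subsection{Online Learning Protocol}
The learner knows $\K$, $k$, and $p$ and may randomize. An \emph{environment} fixes $u\in\K$ before play. It then chooses each $\X_t$ and $y_t$ as a randomized function of everything that has happened so far, subject to \eqref{eq:noise}. To avoid questions of measurability, we take the action sets to be finite, with no bound on their size, and we let each random draw of the environment have finitely many outcomes. The quantity $\Reg_T$ is the infimum over learners of the supremum over environments of $\E R_T$. It is nondecreasing in $T$, $k$, and $p$.

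\subsection{Parameters of the Domain}
The width $\width(\K)$ is the supremum of $\E\sup_{u\in\K}\ip{Z,u}$ over centered random vectors $Z$ with $\E\exp|\ip{Z,v}|\le2$ for all $v\in\B_2^d$. It thus concerns \emph{linear} processes with subexponential increments. The functional $\gamma_1(\K)$ plays the same role for arbitrary processes with such increments \citep{talagrand90}. We will use only \eqref{eq:base} and the definition \eqref{eq:gamma}. By that definition, $\gamma_1$ is monotone, translation invariant, positively homogeneous, and does not increase under orthogonal projections.

Let $r_k(\K)$ be the supremum of the radii $r$ for which the orthogonal projection of $\K$ onto some $k$-dimensional subspace $V$ contains $V\cap r\B_2^d$, or zero if there is no such radius. It is nonincreasing in $k$. We have $r_1(\K)=\frac12\diam\K$ if $\K=-\K$, and also for $\K=\triangle_d$ by projecting onto the span of $e_1-e_2$.

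\section{Lower Bound via Majorizing Measures}\label{sec:lower}
Fix $0<p<1/2$. A \emph{pairwise instance} consists of $u\in\K$ and a finite, possibly empty, sequence of vectors $x_t\in\B_2^d$ with $\ip{u,x_t}\ne0$. The action set in round $t$ is $\{0,x_t\}$, and the user takes the worse action with probability $p$, independently across rounds. After the sequence ends, all action sets are $\{0\}$. For nonempty $A\subseteq\K$, define
\[
F(A):=h(2p)\,\sup_\Pi\,\inf_{\text{learner}}\E[\text{total regret}],
\]
where $\Pi$ ranges over finitely supported priors on pairwise instances with $u\in A$. The functional $F$ is nonnegative and monotone, and $F(\K)\le h(2p)\Reg_\infty$. The following theorem therefore gives the lower bound in Theorem~\ref{thm:main}, including the cases in which the diameter is omitted.

\begin{theorem}\label{thm:lower}
We have $\gamma_1(\K)\lesssim F(\K)+\diam\K$ and $r_1(\K)\lesssim F(\K)$.
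\end{theorem}

We prove Theorem~\ref{thm:lower} in Sections~\ref{sec:test}--\ref{sec:measure}, assuming as we may that $F(\K)<\infty$.

\subsection{Cost of Detecting a Rare Alternative}\label{sec:test}
We first bound the cost of finding which of $N$ sets contains $u$, when each set can be cut off from the others by a hyperplane through the origin.

\begin{lemma}\label{lem:test}
Let $A_1,\dots,A_N\subseteq A$ be nonempty, let $x_1,\dots,x_N\in\B_2^d$, and let $\sigma>0$. Suppose that $\ip{u,x_i}\ge\sigma$ for $u\in A_i$, and $\ip{u,x_i}\le-\sigma$ for $u\in A_j$ with $j\ne i$. Then
\[
F(A)\ge\frac{\sigma\log N}{48}+\min_iF(A_i).
\]
\end{lemma}

\begin{proof}
The case $N=1$ is monotonicity, so let $N\ge2$. Put $\beta:=\kl(1-p\|p)=(1-2p)\log\frac{1-p}p$. Since $\log(2-2p)\le1-2p\le\log\frac1{2p}$, we have $\beta\le2h(2p)$. Set
\[
n:=1+\Bigl\lfloor\frac{\log N}{2\beta}\Bigr\rfloor\ge\frac{\log N}{4h(2p)}.
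\]
Take any priors $\Pi_i$ for the sets $A_i$. Draw $J$ uniformly from $\{1,\dots,N\}$ and draw an instance from $\Pi_J$. Precede this instance by a \emph{test} of $N$ blocks, where block $i$ presents $\{0,x_i\}$ for $n$ rounds. This defines a prior for $A$.

In block $i$, the better action is $x_i$ exactly when $J=i$. Let $P_j$ be the law of the test given $J=j$, and let $P_0$ be the reference law in which $0$ is the better action in all blocks. Let $Z_i$ be the fraction of block $i$ in which the learner recommends $x_i$. For $j>i$, the laws $P_j$ and $P_0$ agree through block $i$. The expected number of wrong recommendations in the test is thus at least
\begin{equation}\label{eq:mistakes}
\frac nN\sum_{i=1}^N\bigl(1-\E_iZ_i+(N-i)\,\E_0Z_i\bigr).
\end{equation}
The variable $Z_i$ is determined before the last observation of block $i$, so \eqref{eq:kl} gives
\[
\kl(\E_iZ_i\,\|\,\E_0Z_i)\le(n-1)\beta\le\tfrac12\log N.
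\]
On the other hand,
\[
\kl\bigl(\tfrac34\,\big\|\,\tfrac1{2N}\bigr)\ge\tfrac34\log\tfrac{3N}2-\tfrac14\log4>\tfrac12\log N.
\]
Hence $\E_iZ_i<3/4$ or $\E_0Z_i>1/(2N)$. Each of the $\lfloor N/2\rfloor\ge N/3$ summands in \eqref{eq:mistakes} with $i\le N/2$ is therefore at least $1/4$. The expected regret in the test is at least $\sigma n/12\ge\sigma\log N/(48h(2p))$.

Given $J=i$, the feedback in the test is independent of the instance drawn from $\Pi_i$ and of its errors. It acts as internal randomness of a learner for $\Pi_i$, so the expected regret after the test is at least the optimal one for $\Pi_i$. Taking suprema over $\Pi_1,\dots,\Pi_N$ proves the lemma.
\end{proof}

Taking $N=2$, singletons $A_1,A_2$, and $x_2=-x_1$ gives $F(\K)\ge r_1(\K)(\log2)/48$. This is the second claim of Theorem~\ref{thm:lower}.

\subsection{Growth Inequality for Local Packings}
We next show that a constant fraction of any local packing away from the origin satisfies the hypothesis of Lemma~\ref{lem:test}. For $z\in\K$, write $F(z,r):=F(\K\cap B(z,r))$.

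\begin{lemma}\label{lem:growth}
Let $z\in\K$ with $\|z\|\ge10\varepsilon>0$, and let $w_1,\dots,w_N\in\K\cap B(z,5\varepsilon)$ have pairwise distances at least $\varepsilon$. Then
\[
F(z,8\varepsilon)\ge2^{-13}\varepsilon\log(2^{-17}N)+\min_iF(w_i,\varepsilon/128).
\]
\end{lemma}

\begin{proof}
Put $e:=z/\|z\|$ and write $w_i/\varepsilon=s_ie+v_i$ with $v_i\perp e$. Then $\|v_i\|\le5$ and $s_i\ge5$, and the numbers $s_i$ lie in an interval of length $10$. Cut this interval into $500$ equal parts, and cut $[0,25]$ into $250$ equal parts. By the pigeonhole principle, there is an index set $L$ with $|L|\ge2^{-17}N$ such that
\[
|s_i-s_j|\le\tfrac1{50}\qquad\text{and}\qquad\bigl|\|v_i\|^2-\|v_j\|^2\bigr|\le\tfrac1{10}\qquad(i,j\in L).
\]
For distinct $i,j\in L$, we have $\|v_i-v_j\|^2\ge1-50^{-2}$, and hence
\[
\ip{v_i,v_j}=\tfrac12\bigl(\|v_i\|^2+\|v_j\|^2-\|v_i-v_j\|^2\bigr)\le\|v_i\|^2-0.44.
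\]
For $i\in L$, define
\[
x_i:=\frac18\Bigl(v_i-\frac{\|v_i\|^2-1/6}{s_i}\,e\Bigr).
\]
Then $\|x_i\|\le\sqrt{50}/8<1$ and $\ip{w_i,x_i}=\varepsilon/48$. For $j\in L\setminus\{i\}$, the bound $|s_j/s_i-1|\le1/250$ gives
\[
\ip{w_j,x_i}\le\frac\varepsilon8\Bigl(-0.44+\frac16+\frac{25}{250}\Bigr)\le-\frac\varepsilon{48}.
\]
Since $\frac1{48}-\frac1{128}\ge\frac1{128}$, Lemma~\ref{lem:test} applies with $\sigma=\varepsilon/128$ to the sets $\K\cap B(w_i,\varepsilon/128)$, $i\in L$. These sets lie in $B(z,8\varepsilon)$, and $48\cdot128\le2^{13}$.
\end{proof}

\subsection{Construction of the Measure}\label{sec:measure}
We now turn the growth inequality into a measure for \eqref{eq:gamma}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It remains to prove the first claim. Choose $u_0\in\K$ with $\|u_0\|\ge\frac12\diam\K$, and set $\K':=u_0+\frac1{12}(\K-u_0)\subseteq\K$ and $D:=\diam\K'$. Every $u\in\K'$ satisfies $\|u\|\ge5D$, and $\gamma_1(\K)=12\gamma_1(\K')$. Put $\varepsilon_j:=2^{-j}D$ for $j\in\mathbb Z$.

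For each $j\ge1$, select points of $\K'$ one at a time. A point is \emph{eligible} if its distance to every point already selected at level $j$ exceeds $\varepsilon_j$. Select an eligible point at which $F(\cdot,\varepsilon_{j+7})$ is within $\varepsilon_j$ of its supremum over the eligible points, and repeat. By compactness, no eligible point remains after finitely many steps. For $u\in\K'$, let $\pi_j(u)$ be the first selected point within distance $\varepsilon_j$ of $u$, and let $\pi_0(u):=u_0$.

The point $\pi_j(u)$ lies in $B(\pi_{j-1}(u),3\varepsilon_j)$. List the level-$j$ points in this ball in order of selection, and let $N_j(u)$ be the position of $\pi_j(u)$ in the list. The first $N_j(u)$ points of the list are $\varepsilon_j$-separated and lie in $B(u,5\varepsilon_j)$. Each was selected while $u$ was eligible. Since $\|u\|\ge10\varepsilon_j$, Lemma~\ref{lem:growth} yields
\[
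F(u,\varepsilon_{j-3})\ge2^{-13}\varepsilon_j\log\bigl(2^{-17}N_j(u)\bigr)+F(u,\varepsilon_{j+7})-\varepsilon_j.
\]
The differences $F(u,\varepsilon_{j-3})-F(u,\varepsilon_{j+7})$ sum to at most $10F(\K)$ over $j\ge1$. Consequently,
\begin{equation}\label{eq:ranks}
\sum_{j\ge1}\varepsilon_j\log N_j(u)\lesssim F(\K)+D\qquad(u\in\K').
\end{equation}

The sequence $(N_1(u),\dots,N_j(u))$ determines $\pi_j(u)$. For each sequence $(n_1,\dots,n_j)$ that occurs, place mass $\prod_{i\le j}(4n_i^2)^{-1}$ at the point it determines. The total mass is at most $\sum_{j\ge1}(\pi^2/24)^j<1$, and we place the remainder at $u_0$. The resulting probability measure $\mu$ is supported on $\K'$, so for every $u\in\K'$,
\[
\int_0^\infty\log\frac1{\mu(B(u,\varepsilon))}\,d\varepsilon
\le\sum_{j\ge1}\varepsilon_j\sum_{i\le j}\log\bigl(4N_i(u)^2\bigr)
=2\sum_{i\ge1}\varepsilon_i\log\bigl(4N_i(u)^2\bigr).
\]
Together with \eqref{eq:ranks}, this proves the claim.
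\end{proof}

\section{Upper Bound below the Threshold}\label{sec:upper}
We prove the upper bounds in Theorem~\ref{thm:main}. Section~\ref{sec:bayes} reduces them to a Bayesian problem. Sections~\ref{sec:trim} and~\ref{sec:filter} then establish the first and second bound, respectively.

\subsection{Reduction to a Bayesian Problem}\label{sec:bayes}
Let $H_t:=(\X_1,y_1,\dots,\X_{t-1},y_{t-1},\X_t)$. We call a learner \emph{passive} if it draws $\widehat a_t$ with fresh randomness from a distribution determined by $H_t$. We call an environment \emph{passive} if it ignores the recommendations.

\begin{lemma}\label{lem:minimax}
Suppose that, for every $T$ and every finitely supported prior on passive environments, some passive learner has expected regret at most $U$. Then a single learner satisfies $\E R_T\le U$ for all $T$ and all environments.
\end{lemma}

\begin{proof}
The passive learners form a product of finite-dimensional simplices, which is convex and compact in the product topology. A passive environment reaches finitely many histories in $T$ rounds. Its expected regret is therefore an affine function of finitely many coordinates of the learner. Given finitely many pairs of a passive environment and a horizon, apply von Neumann's minimax theorem at the largest of these horizons. Since gaps are nonnegative, this gives a learner with $\E R_T\le U$ for all of the pairs. By compactness, one passive learner meets all such constraints.

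Now take an arbitrary environment. Make it passive by letting it privately simulate the recommendations of this learner. This preserves the law of $(\X_t,y_t)_{t\ge1}$ and hence the expected regret. It preserves \eqref{eq:noise} by averaging.
\end{proof}

Fix such a prior and a horizon $T$, so that $u$ is now random. Fix $\gamma>\gamma_1(\K)$ and a measure $\mu$ for which the supremum in \eqref{eq:gamma} is at most $\gamma$. For $j\in\mathbb Z$, draw $v_j$ from $\mu$ conditioned on $B(u,2^j)$, independently of the play given $u$. The chain rule and the data-processing inequality give
\[
\sum_{t=1}^TI(v_j;y_t\mid H_t)\le I(v_j;u)\le\E\KL\bigl(P_{v_j\mid u}\,\|\,\mu\bigr)=\E\log\frac1{\mu(B(u,2^j))}.
\]
Let $\Info_t$ be the value of $\sum_{j\in\mathbb Z}2^jI(v_j;y_t)$ under the conditional law given the realized $H_t$. The integrand in \eqref{eq:gamma} is nonincreasing, so summing over $j$ yields
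\begin{equation}\label{eq:budget}
\sum_{t=1}^T\E\,\Info_t\le2\gamma.
\end{equation}
The optimal Bayesian regret is attained and does not depend on $\mu$. We may therefore let $\gamma$ decrease to $\gamma_1(\K)$ in any bound on it.

\subsection{Trimmed Gaps and a Centerpoint Lemma}\label{sec:trim}
We bound the regret in one round by a multiple of $\Info_t$. In Lemmas~\ref{lem:info}--\ref{lem:filter}, we condition on $H_t$ and drop the index $t$. For $v\in\R^d$, write $\Gamma_v(a):=\max_{b\in\X}\ip{v,b-a}$. This function is affine in $a$ and nonnegative on $\X$. Since $\diam\X\le1$, we have
\begin{equation}\label{eq:lipschitz}
|\Gamma_{v_j}(a)-\Gamma_u(a)|\le2^j\qquad(a\in\X).
\end{equation}
Condition \eqref{eq:noise} and the construction of $v_j$ give $\Pr(\Gamma_u(y)>0\mid u,v_j)\le p$.

Let $\nu$ be the law of $y$, and fix $\tau\in(p,1)$. For each value of $u$, remove mass $\tau$ from $\nu$, starting with the actions of largest gap $\Gamma_u$ and splitting an atom if necessary. Call the remaining measure $\nu_u$. We define the \emph{trimmed gap} by
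\[
M_u:=\int\Gamma_u\,d\nu_u=\int_0^\infty\bigl[\nu(\Gamma_u>s)-\tau\bigr]_+\,ds.
\]
Errors cannot account for more than mass $p$ on suboptimal actions. A large trimmed gap therefore makes $y$ informative.

\begin{lemma}\label{lem:info}
We have $\E M_u\le4\Info/(1-p/\tau)$.
\end{lemma}

\begin{proof}
Condition on $v_j$, and put $E:=\{a\in\X:\Gamma_{v_j}(a)>2^j\}$. By \eqref{eq:lipschitz}, every action in $E$ is suboptimal for $u$, so $\Pr(y\in E\mid v_j)\le p$. If $\nu(E)>\tau$, then \eqref{eq:kl} gives
\[
\KL\bigl(P_{y\mid v_j}\,\|\,\nu\bigr)\ge\frac{(\nu(E)-p)^2}{2\nu(E)}\ge\frac{1-p/\tau}2\bigl(\nu(E)-\tau\bigr).
\]
Again by \eqref{eq:lipschitz}, we have $\nu(E)\ge\nu(\Gamma_u>2^{j+1})$. Taking expectations gives
\[
I(v_j;y)\ge\frac{1-p/\tau}2\,\E\bigl[\nu(\Gamma_u>2^{j+1})-\tau\bigr]_+.
\]
The claim follows from $M_u\le\sum_j2^{j+1}[\nu(\Gamma_u>2^{j+1})-\tau]_+$.
\end{proof}

Different values of $u$ trim different actions, and their trimmed parts together may cover $\X$. The next lemma shows that only $m=k+1$ of them need to be considered.

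\begin{lemma}\label{lem:center}
For $\eta>0$, the set $S:=\{a\in\X:\E\Gamma_u(a)\le\E M_u/\eta\}$ satisfies $\nu(\X\setminus S)\le m\tau+\eta$.
\end{lemma}

\begin{proof}
The functions $\phi_u:=\Gamma_u-M_u/\eta$ are affine on $\X$, so they lie in a vector space of dimension at most $m$. By Carath\'eodory's theorem for cones, $\E\phi_u=\sum_{i=1}^m\alpha_i\phi_{u_i}$ for some values $u_i$ of $u$ and coefficients $\alpha_i\ge0$. Put $f:=\sum_i\alpha_i\Gamma_{u_i}\ge0$ and $M:=\sum_i\alpha_iM_{u_i}$. Then
\[
\X\setminus S=\{\E\phi_u>0\}=\{f>M/\eta\}.
\]
Let $\nu'$ be the pointwise minimum of $\nu_{u_1},\dots,\nu_{u_m}$. The measure $\nu-\nu'$ has mass at most $m\tau$, and $\int f\,d\nu'\le M$. Markov's inequality gives $\nu'(f>M/\eta)\le\eta$, which also holds when $M=0$.
\end{proof}

\begin{proof}[Proof of the first upper bound in Theorem~\ref{thm:main}]
Take $\tau:=(1-\kappa/2)/m$, so that $1-p/\tau\ge\kappa/2$. By Lemma~\ref{lem:center}, the set $S$ is nonempty for every $\eta<\kappa/2$. Lemma~\ref{lem:info} then gives
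\[
\min_{a\in\X}\E\Gamma_u(a)\le\frac{2\,\E M_u}\kappa\le\frac{16\,\Info}{\kappa^2}.
\]
Recommend a minimizer in each round, sum using \eqref{eq:budget}, and apply Lemma~\ref{lem:minimax}.
\end{proof}

\subsection{Filtering the Feedback when Errors Are Rare}\label{sec:filter}
The preceding bound does not approach the error-free rate as $p\to0$. To improve it, we pass a round to the learner in \eqref{eq:base} only if $y\in S$. The following lemma shows that the accepted rounds contain little suboptimality and that the rejected rounds are highly informative.

\begin{lemma}\label{lem:filter}
Suppose $mp\le\mathrm e^{-26}$. Define $S$ with $\tau:=2p$ and $\eta:=\sqrt{mp}$, and put $\lambda:=\log\frac1{2\eta}$. Then, for every $b\in\X$,
\begin{align}
\E\bigl[\ind{y\in S}\Gamma_u(y)\bigr]&\le8\,\Info/\lambda,\label{eq:accepted}\\
\E\Gamma_u(b)&\le2\,\E\bigl[\ind{y\in S}\Gamma_u(b)\bigr]+6\,\Info/\lambda.\label{eq:rejected}
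\end{align}
\end{lemma}

\begin{proof}
We have $\lambda\ge12$ and $\eta\le1/\lambda$. Lemmas~\ref{lem:info} and~\ref{lem:center} give $\E M_u\le8\Info$ and $\nu(\X\setminus S)\le2\eta^2+\eta\le\mathrm e^{-\lambda}$.

Choose points $a_1,\dots,a_{m'}\in S$ that span a simplex of maximum volume in the affine hull of $S$, so that $m'\le m$. This is a barycentric spanner \citep{awerbuch}: by Cramer's rule, every $a\in S$ is an affine combination of these points with coefficients in $[-1,1]$. Hence $\Gamma_u(a)\le\sum_i\Gamma_u(a_i)$ for all $a\in S$. Given $u$, the gap of $y$ is positive with probability at most $p$. Thus
\[
\E\bigl[\ind{y\in S}\Gamma_u(y)\bigr]\le p\sum_i\E\Gamma_u(a_i)\le\frac{mp\,\E M_u}\eta\le8\eta\,\Info,
\]
which proves \eqref{eq:accepted}.

Let $G_j$ be the event $\Gamma_{v_j}(b)>2^{j+1}$. We apply the inequality $\E_Pf\le\KL(P\|Q)+\log\E_Q\mathrm e^f$ with $f=\lambda\ind{G_j,\,y\notin S}$, where $P$ is the joint law of $(v_j,y)$ and $Q$ is the product of its marginals. This gives
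\begin{equation}\label{eq:dv}
\lambda\Pr(G_j,\,y\notin S)\le I(v_j;y)+\log\bigl(1+\mathrm e^\lambda\Pr(G_j)\,\nu(\X\setminus S)\bigr)\le I(v_j;y)+\Pr(G_j).
\end{equation}
By \eqref{eq:lipschitz}, we have $\{\Gamma_u(b)>3\cdot2^j\}\subseteq G_j\subseteq\{\Gamma_u(b)>2^j\}$. Since $x\le\sum_j2^j\ind{x>2^j}\le2x$ for $x\ge0$, it follows that
\[
\tfrac13\Gamma_u(b)\le\sum_j2^j\ind{G_j}\le2\Gamma_u(b).
\]
Multiplying \eqref{eq:dv} by $2^j$ and summing over $j$ yields
\[
\E\bigl[\ind{y\notin S}\Gamma_u(b)\bigr]\le\frac3\lambda\bigl(\Info+2\,\E\Gamma_u(b)\bigr)\le\frac{3\,\Info}\lambda+\frac12\E\Gamma_u(b),
\]
and \eqref{eq:rejected} follows by rearranging.
\end{proof}

\begin{proof}[Proof of the second upper bound in Theorem~\ref{thm:main}]
If $mp>\mathrm e^{-26}$, convexity of $x\mapsto\log(1/x)$ gives $h(mp)\le27\kappa^2$, and the first upper bound suffices.

Otherwise, let $S_t$ be the set from Lemma~\ref{lem:filter} given $H_t$. In round $t$, recommend the action $b_t$ that the learner in \eqref{eq:base} would choose from $\X_t$. Update that learner with $(\X_t,y_t)$ if $y_t\in S_t$, and leave its state unchanged otherwise. Both $b_t$ and $S_t$ are functions of $H_t$. Since \eqref{eq:base} holds on every sequence, it holds on the accepted rounds:
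\[
\sum_{t=1}^T\ind{y_t\in S_t}\Gamma_t(b_t)\le C_0\Bigl(\width(\K)+\sum_{t=1}^T\ind{y_t\in S_t}\Gamma_t(y_t)\Bigr).
\]
Taking expectations and using \eqref{eq:accepted}, \eqref{eq:rejected}, and \eqref{eq:budget}, we obtain
\[
\E R_T\le2C_0\,\width(\K)+(16C_0+6)\frac{2\gamma}\lambda.
\]
Finally, $\lambda\ge\frac14\log\frac1{mp}\ge\frac14h(mp)$, and Lemma~\ref{lem:minimax} completes the proof.
\end{proof}

\section{Linear Regret at the Threshold}\label{sec:threshold}
We prove Theorem~\ref{thm:threshold} through a bound that also describes the approach to the threshold.

\begin{proposition}\label{prop:threshold}
Let $p=(1-\kappa)/m$ with $0\le\kappa\le1/2$. Then
\[
\Reg_T\ge\frac{r_k(\K)}{16m}\min\Bigl\{T,\frac1{32\kappa^2}\Bigr\},
\]
where the minimum is $T$ if $\kappa=0$. This holds even with independent errors and unique optimal actions.
\end{proposition}

The construction is simplest when ties are allowed. Offer the vertices of a regular $k$-simplex, and let $u$ be the outer normal of a hidden facet. The user picks a uniform vertex of this facet, and an error produces the opposite vertex. At $p=1/m$, the feedback is uniform whichever facet is hidden. The proof breaks the ties with small hidden perturbations of $u$ and adjusts the simplex in every round.

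\begin{proof}
If all actions lie in a subspace, only the projection of $u$ onto it matters. By scaling, it suffices to treat $\K=\B_2^k$.

\emph{Action sets.}
Let $n_1,\dots,n_m\in\R^k$ be unit vectors with $\ip{n_i,n_j}=-1/k$ for $i\ne j$. Given vectors $w_i$ close to $-n_i/2$, define $a_j$ by the $k$ linear equations $\ip{w_i,a_j}=1/(8k)$, $i\ne j$. At $w_i=-n_i/2$, the unique solution is $a_j=n_j/4$, and the inequalities
\begin{equation}\label{eq:simplex}
\|a_j\|\le\tfrac12,\qquad\ip{w_i,a_j-a_i}\ge\tfrac18,\qquad\ip{n_i,a_i-a_j}\ge\tfrac14\qquad(i\ne j)
\end{equation}
hold strictly. By continuity, there is $\delta\in(0,1/2]$ such that the $a_j$ are well defined and satisfy \eqref{eq:simplex} whenever $\|w_i+n_i/2\|\le\delta$ for all $i$. Put $\rho:=\min\{\delta/2,1/10\}$. Given indices $z_{s,i}\in\{1,\dots,m\}\setminus\{i\}$, set
\[
w_{t,i}:=-\frac{n_i}2+\sum_{s=1}^{t-1}\rho^sn_{z_{s,i}},
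\]
and let $\X_t:=\{a_{t,1},\dots,a_{t,m}\}$ be the actions defined by $w_{t,1},\dots,w_{t,m}$.

\emph{Environments.}
Fix $i$. Before play, draw $z_{1,i},\dots,z_{T,i}$ independently and uniformly from the indices other than $i$, and set $u:=w_{T+1,i}\in\B_2^k$. In round $t$, present $\X_t$ and toss an independent coin with bias $p$. Set $Y_t:=i$ on heads and $Y_t:=z_{t,i}$ on tails, and let $y_t:=a_{t,Y_t}$. Then, for each $j\ne i$, set $z_{t,j}:=Y_t$ if $Y_t\ne j$, and otherwise draw $z_{t,j}$ uniformly from the indices other than $j$.

For $z:=z_{t,i}$ and $j\ne z$, \eqref{eq:simplex} gives
\[
\ip{u,a_{t,z}-a_{t,j}}\ge\ip{w_{t,i},a_{t,z}-a_{t,j}}+\frac{\rho^t}4-\sum_{s>t}\rho^s>\frac18\ind{j=i}.
\]
Thus $a_{t,z}$ is the unique optimal action, the gap of $a_{t,i}$ exceeds $1/8$, and \eqref{eq:noise} holds for every realization of $u$.

\emph{Information bound.}
Let $P_i$ be the law of the play, averaged over $u$. Under $P_i$, the indices $Y_t$ are independent. Each equals $i$ with probability $p$ and is otherwise uniform on the remaining indices. Given $Y_t$, we have $z_{t,j}=Y_t$ for all $j\ne Y_t$, and $z_{t,Y_t}$ is uniform on the indices other than $Y_t$. This rule does not involve $i$. The play is therefore obtained from $(Y_t)$ by the same randomized procedure under every $P_i$. Let $P_0$ be the law obtained by applying this procedure to independent uniform indices $Y_t$. By \eqref{eq:kl}, each observation contributes at most $\kl(1/m\|p)\le4\kappa^2/m$ to $\KL(P_0\|P_i)$.

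Put $n:=\min\{T,1+\lfloor1/(32\kappa^2)\rfloor\}$, and let $Z_i$ be the fraction of rounds $t\le n$ in which the learner recommends $a_{t,i}$. Choose $i$ with $\E_0Z_i\ge1/m$. Since $Z_i$ depends on $n-1$ observations, \eqref{eq:kl} gives
\[
\kl(\E_0Z_i\,\|\,\E_iZ_i)\le\frac{4(n-1)\kappa^2}m\le\frac1{8m}.
\]
If $\E_iZ_i<\frac12\E_0Z_i$, the left-hand side would exceed $\frac18\E_0Z_i\ge1/(8m)$ by \eqref{eq:kl}. Hence $\E_iZ_i\ge1/(2m)$, and the expected regret under $P_i$ is at least $n/(16m)$. The same bound holds for some realization of $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $m':=\lceil1/p\rceil$, so that $2\le m'\le m$ and $m'\le3/(2p)$. Apply Proposition~\ref{prop:threshold} with dimension $m'-1\le k$ and error probability $1/m'\le p$. This gives
\[
\Reg_T\ge r_k(\K)\,pT/24.
\]
If $0\in\operatorname{int}\K$, then $r_k(\K)>0$. If $k<\dim\operatorname{span}\K$, take a point $z$ in the relative interior of $\K$ and a $k$-dimensional subspace $V\subseteq\operatorname{span}\K$ orthogonal to $z$. The projection onto $V$ maps $z$ to zero and the affine hull of $\K$ onto $V$, so again $r_k(\K)>0$.

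On the ball, $r_k=1$, and \eqref{eq:base} gives $\Reg_T\lesssim\sqrt d+pT$. For $T\ge d$, the lower bound $\sqrt d/2$ is standard: draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$ and present $\{0,e_1\},\dots,\{0,e_d\}$ without errors.
\end{proof}

\section{Applications}\label{sec:applications}
We evaluate Theorem~\ref{thm:main} on norm balls and on the simplex.

\begin{corollary}\label{cor:rates}
Let $d\ge2$. Suppose that $k=1$ and $0<p<1/2$, or that $1\le k\le d$ and $0<p\le(k+1)^{-2}$. Then
\[
\Reg_\infty\asymp d^{1-1/q}+\frac{d^{3/2-1/q}}{h(2p)}\quad\text{on $\B_q^d$ with $2\le q\le\infty$},
\qquad
\Reg_\infty\asymp\log d+\frac{\sqrt d}{h(2p)}\quad\text{on $\triangle_d$}.
\]
\end{corollary}

The proof uses the following values of $\gamma_1$, which come from standard volume and covering estimates.

\begin{lemma}\label{lem:values}
For $d\ge2$ and $1\le q\le\infty$, we have $\gamma_1(\B_q^d)\asymp d^{3/2-1/q}$ and $\gamma_1(\triangle_d)\asymp\sqrt d$.
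\end{lemma}

\begin{proof}
Let $Q\subset\R^d$ be a cube of side $s$, and put $\varepsilon:=s\sqrt d/(5\mathrm e)$. A ball of radius $\varepsilon$ has volume at most $(5\varepsilon/\sqrt d)^d=\mathrm e^{-d}s^d$. For any $\mu$, averaging over $u\in Q$ thus gives a point with $\mu(B(u,\varepsilon))\le\mathrm e^{-d}$, so $\gamma_1(Q)\ge\varepsilon d\gtrsim sd^{3/2}$. The ball $\B_q^d$ contains a cube of side $2d^{-1/q}$, and a coordinate projection of $\triangle_d$ contains $[0,1/d]^{d-1}$. This proves the lower bounds.

Since $\B_q^d\subseteq d^{1-1/q}\B_1^d$ and $\triangle_d\subseteq\B_1^d$, it remains to show $\gamma_1(\B_1^d)\lesssim\sqrt d$. For $\varepsilon\le1$, round the coordinates of $u\in\B_1^d$ toward zero to multiples of $\theta:=\max\{\varepsilon^2,\varepsilon/\sqrt d\}$. The squared error is at most $\min\{\theta,d\theta^2\}\le\varepsilon^2$. With $n:=\lfloor1/\theta\rfloor$, the number of rounded points is at most $\binom{2d+n}n$, and
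\[
\log\binom{2d+n}n\le2d\log\Bigl(1+\frac n{2d}\Bigr)+n\log\Bigl(1+\frac{2d}n\Bigr)\lesssim d^{1/4}n^{3/4}.
\]
Mixing the uniform measures on these sets for $\varepsilon=2^{-j}$, $j\ge0$, with weights $2^{-j-1}$ gives
\[
\gamma_1(\B_1^d)\lesssim1+\int_0^\infty d^{1/4}\max\{\varepsilon^2,\varepsilon/\sqrt d\}^{-3/4}\,d\varepsilon=1+6\sqrt d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
If $k=1$, then $h(mp)=h(2p)$. If $p\le m^{-2}$, then $mp\le\sqrt p\le1/2$, so $h(mp)\ge\frac14\log(1/p)\ge\frac14h(2p)$. By \citet[Appendix~A]{sakaue}, we have $\width(\B_q^d)\asymp d^{1-1/q}$ for $q\ge2$ and $\width(\triangle_d)\asymp\log d$. Theorem~\ref{thm:main} and Lemma~\ref{lem:values} now give the upper bounds and the second term of each lower bound.

The first terms are needed even without errors. On $\B_q^d$, draw $u$ uniformly from $\{\pm d^{-1/q}\}^d$ and present $\{0,e_1\},\dots,\{0,e_d\}$. The expected regret is $d^{1-1/q}/2$.

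On $\triangle_d$, let $n:=\lfloor\log_2d\rfloor$ and $u:=e_J$ with $J$ uniform on $\{1,\dots,2^n\}$. Run a knockout tournament on these indices. The match between $i$ and $j$ is the action set $\{e_i/\sqrt2,e_j/\sqrt2\}$, the user's choice advances, and ties are broken by a fair coin. Equivalently, all matches are decided by fair coins and $J$ is the champion. In expectation, the learner mispredicts half of the champion's $n$ matches, so its regret is $n/(2\sqrt2)$.
\end{proof}

\end{document}
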